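\documentclass[preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\CEs}{\mathcal{CE}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\bw}{B}

\begin{document}

\begin{frontmatter}
\title{On the Bandwidth of Computable Bandlimited Signals:\\
A Short Proof of the $\Pi_2$ Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bandwidth of a signal with computable Taylor coefficients need not be a
computable number. Boche, B\"ock and M\"onich showed that the bandwidths of
such signals, if bandlimited to $\pi$, are exactly the numbers in $[0,\pi]$
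that belong to the class $\Pi_2$ of the arithmetical hierarchy of real
numbers. Their proof quotes a lemma of Zheng and Weihrauch for its main step.
We give a short proof of the whole theorem, including that step. To realize a
prescribed bandwidth, we apply one semi-decidable test to each rational number
and list, without repetition, those that pass. No oracle and no stabilizing
approximation is needed. We also derive the results of the same authors on
semi-decidability and on computable bounds for the bandwidth of these signals
from a single short lemma.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Sampling theorems connect analog signals with the digital hardware that
processes them \cite{shannon}. The sampling rate they require depends on the
\emph{actual bandwidth} $\bw(f)$ of the signal $f$, the least $\sigma$ to
which $f$ is bandlimited. It is therefore natural to ask what a Turing machine
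can find out about $\bw(f)$ from a program for $f$.

Boche and M\"onich \cite{bm} constructed computable signals whose actual
bandwidth is not a computable number. For the class $\CEs_\pi$ of entire
functions of exponential type at most $\pi$ with a computable sequence of
Taylor coefficients, their work led to three questions:
\begin{enumerate}
\item Is $\bw(f)$ always the limit of a non-decreasing computable sequence of
rational numbers?
\item Is the condition $\bw(f)>\sigma$ semi-decidable for a given
$\sigma\in(0,\pi)$?
\item Can a Turing machine compute bounds for $\bw(f)$ that hold throughout
$\CEs_\pi$ and improve on $0$ or $\pi$ for some signal?
\end{enumerate}
Boche, B\"ock and M\"onich \cite{bbm} answered all three in the negative.
Their main result \cite[Theorem~7]{bbm} determines the set of possible
bandwidths:
\begin{align}\label{eq:main}
\bw[\CEs_\pi]=\Pi_2\cap[0,\pi].
\end{align}
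Here $\Pi_2$ consists of the real numbers $\inf_i\sup_j r_{i,j}$, where
$(r_{i,j})$ is a computable double sequence of rational numbers. The purpose
of this paper is to give a simpler proof of \eqref{eq:main}.

A classical formula expresses $\bw(f)$ as a limit superior. The difficulty in
\eqref{eq:main} is thus to turn $\inf_i\sup_j r_{i,j}$ into the limit superior
of one computable sequence. In \cite{bbm}, this step is quoted from Zheng and
Weihrauch \cite[Lemma~3.2]{zw}, who also treated the closely related radius of
convergence of a computable power series (see \cite[Section~2]{ziegler}).
Becher, Bugeaud and Slaman \cite[Lemma~4]{bbs} prove a version of the step for
a number given as the limit of a decreasing sequence that is computable with a
halting oracle. They approximate that sequence by a monotone double sequence
with eventually constant rows, and at each stage they select the first row
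that has changed. Le Roux and Ziegler \cite[Proposition~3.9 and
Lemma~3.10]{lz} use a similar mechanism to realize closed sets as the sets of
accumulation points of recursively enumerable sets of rational numbers.

Our proof works directly with the given numbers $r_{i,j}$. We accept the
$k$-th rational number as soon as each of the rows $0,\dots,k$ has shown an
entry that exceeds it. Every rational number below $x=\inf_i\sup_j r_{i,j}$ is
accepted, and for each $\epsilon>0$ only finitely many above $x+\epsilon$ are.
Listed without repetition, the accepted numbers therefore have limit superior
$x$. This removes the oracle, the passage to monotone and eventually constant
approximations, and the tracking of changes. For the other inclusion in
\eqref{eq:main}, we pass to rational approximations before taking the limit
superior, which makes the conversion in \cite[Lemma~1]{bbm} unnecessary.

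Two ideas in this argument are known. Accumulation points of recursively
enumerable sets of rational numbers appear in \cite{lz}. Replacing
``$\forall i\,\exists j$'' by ``$\forall i\le k\,\exists j$, for infinitely
many $k$'' is the standard device for showing that infiniteness of a
recursively enumerable set is $\Pi^0_2$-complete \cite[Chapter~IV]{soare}. The
simplification comes from letting the index of the rational number under test
serve as the bound $k$. Our comparison of methods refers to the proofs in
\cite{bbm,bbs,lz}; we know \cite[Lemma~3.2]{zw} only through its statement in
\cite{bbm}.

Sections~\ref{sec:signals} to~\ref{sec:computable} contain the definitions and
the formula for $\bw(f)$. Section~\ref{sec:bounds} gives short answers to
Questions~2 and~3. Section~\ref{sec:structure}, which is independent of
Section~\ref{sec:bounds}, proves \eqref{eq:main} and deduces the answer to
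Question~1. Section~\ref{sec:conclusion} concludes the paper.

\section{Bandlimited Signals}\label{sec:signals}

Throughout, $\N=\{0,1,2,\dots\}$. We use the signal classes of \cite{bbm}.

\begin{definition}
For $\sigma\ge0$, let $\Es_\sigma$ be the set of entire functions $f$ such
that for every $\tau>\sigma$ there is a constant $C$ with
$|f(z)|\le Ce^{\tau|z|}$ for all $z\in\mathbb{C}$. The \emph{actual bandwidth}
$\bw(f)$ of a function $f$ in one of these sets is the least $\sigma\ge0$ with
$f\in\Es_\sigma$.
\end{definition}

We write Taylor series in the form
\begin{align}\label{eq:taylor}
f(z)=\sum_{n=0}^\infty\frac{a_n}{n!}z^n
\end{align}
and call the numbers $a_n$ the \emph{coefficients} of $f$. The only fact we
need from complex analysis is the textbook formula for the exponential type
\cite[Lecture~1]{levin}, which is also the starting point of \cite{bbm}. We
recall its proof.

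\begin{lemma}\label{lem:type}
The series \eqref{eq:taylor} defines a function $f\in\Es_\sigma$ if and only
if $L:=\limsup_{n\to\infty}|a_n|^{1/n}\le\sigma$. In this case, $\bw(f)=L$.
\end{lemma}
\begin{proof}
Let $\tau>\sigma$. If $L\le\sigma$, then $|a_n|\le C\tau^n$ for some $C$ and
all $n$, so the series converges everywhere and $|f(z)|\le Ce^{\tau|z|}$.
Conversely, if $f\in\Es_\sigma$, then Cauchy's estimate on the circle
$|z|=n/\tau$ gives $|a_n|\le C\,n!\,(e\tau/n)^n$ for $n\ge1$. Since
$(n!)^{1/n}/n\to1/e$, we obtain $L\le\tau$. As $\tau>\sigma$ was arbitrary,
the equivalence follows, and the least admissible $\sigma$ is $L$.
\end{proof}

\section{Computability and the Arithmetical Hierarchy of Real Numbers}
\label{sec:hierarchy}

We refer to \cite{soare,pr} for background. A sequence of rational numbers,
with one or several indices, is \emph{computable} if a Turing machine returns
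each term from its indices. A sequence $(a_n)$ of real or complex numbers is
\emph{computable} if a Turing machine returns, on input $(n,m)$, a number with
rational real and imaginary parts within $2^{-m}$ of $a_n$. A program for such
a machine is a \emph{description} of the sequence. Descriptions of single
numbers are defined in the same way, and $\R_c$ is the set of real numbers
that have one. A subset of $\N$ is \emph{recursively enumerable} if some Turing
machine halts exactly on its elements.

\begin{definition}[cf.\ \cite{zw}]\label{def:pi2}
A real number $x$ belongs to $\Pi_2$ if
\begin{align}\label{eq:infsup}
x=\inf_{i\in\N}\,\sup_{j\in\N}\,r_{i,j}
\end{align}
for a computable double sequence $(r_{i,j})$ of rational numbers. The class
$\Sigma_2$ is obtained by interchanging $\inf$ and $\sup$.
\end{definition}

\begin{remark}
Some later work takes the limit superior form as the definition of $\Pi_2$,
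see \cite[Definition~1]{bbf}. We keep the definition used in \cite{bbm} and do
not assume that the two agree. We impose no monotonicity or boundedness on
$(r_{i,j})$, and our proofs apply whether or not some of the inner suprema are
allowed to be $+\infty$.
\end{remark}

\section{Computable Bandlimited Signals}\label{sec:computable}

\begin{definition}
The class $\CEs_\pi$ consists of the signals $f\in\Es_\pi$ whose coefficients
form a computable sequence. A \emph{description} of $f$ is a description of
this sequence.
\end{definition}

For example, $0$ and $e^{\pi z}$ belong to $\CEs_\pi$ and have actual
bandwidths $0$ and $\pi$. For $\Ms\subseteq\CEs_\pi$, we write
$\bw[\Ms]=\{\bw(f):f\in\Ms\}$.

A set $\Ms\subseteq\CEs_\pi$ is \emph{semi-decidable} if there is a Turing
machine which, given any description of any $f\in\CEs_\pi$, halts exactly when
$f\in\Ms$. A mapping $T:\CEs_\pi\to\R_c$ is \emph{computable} if a Turing
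machine turns every description of every $f\in\CEs_\pi$ into a description of
$T(f)$. As in \cite[Section~5]{bbm}, the value $T(f)$ depends on the signal
only, and not on the description.

\section{Semi-Decidability and Computability of Bounds}\label{sec:bounds}

Questions~2 and~3 are both settled by the next lemma. Its proof is the
switching argument familiar from the Rice--Shapiro theorem \cite{rice}. The
case $g=0$ of the construction occurs in the proof of \cite[Theorem~4]{bbm}.

\begin{lemma}\label{lem:switch}
If $\Ms\subseteq\CEs_\pi$ is non-empty and semi-decidable, then
$\bw[\Ms]=\bw[\CEs_\pi]$.
\end{lemma}
\begin{proof}
Fix $f\in\Ms$ and $g\in\CEs_\pi$. For $m\in\N$, let the $n$-th coefficient of
$h_m$ be that of $g$ if the $m$-th Turing machine halts on the empty input
within $n$ steps, and that of $f$ otherwise. If the machine never halts, then
$h_m=f\in\Ms$. If it halts, then $h_m$ and $g$ differ in finitely many
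coefficients, so $\bw(h_m)=\bw(g)$ by Lemma~\ref{lem:type}. In both cases
$h_m\in\CEs_\pi$, and a description of $h_m$ can be computed from $m$.

Hence $\{m:h_m\in\Ms\}$ is recursively enumerable. It contains the set of
indices of non-halting machines, which is not recursively enumerable. It must
therefore also contain the index of a halting machine, and so
$\bw(g)\in\bw[\Ms]$.
\end{proof}

\begin{corollary}[{cf.\ \cite[Theorems~3--5]{bbm}}]\label{cor:bounds}
Let $T:\CEs_\pi\to\R_c$ be computable and let $\sigma\in(0,\pi)$.
\begin{enumerate}
\item If $T(f)\ge\bw(f)$ for all $f\in\CEs_\pi$, then $T(f)\ge\pi$ for all
$f\in\CEs_\pi$.
\item If $T(f)\le\bw(f)$ for all $f\in\CEs_\pi$, then $T(f)\le0$ for all
$f\in\CEs_\pi$.
\item The set $\{f\in\CEs_\pi:\bw(f)>\sigma\}$ is not semi-decidable.
\end{enumerate}
In particular, the only computable upper and lower bounds with values in
$[0,\pi]$ are the constants $\pi$ and $0$.
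\end{corollary}
\begin{proof}
A strict inequality between computable numbers is witnessed by sufficiently
good approximations. Thus $\{f:T(f)<\pi\}$ and $\{f:T(f)>0\}$ are
semi-decidable. In case~1, the first set contains no signal of actual
bandwidth $\pi$. In case~2, the second contains none of actual bandwidth $0$.
By Lemma~\ref{lem:switch}, the respective set is empty. The set in
statement~3 contains $e^{\pi z}$ but no signal of actual bandwidth $0$, so by
the same lemma it is not semi-decidable.
\end{proof}

\section{Structural Properties of the Bandwidth}\label{sec:structure}

We now prove the main theorem. Apart from the definitions, the proof uses only
Lemma~\ref{lem:type}.

\begin{theorem}[{\cite[Theorem~7]{bbm}}]\label{thm:main}\mbox{}
\begin{enumerate}
\item Every $f\in\CEs_\pi$ has $\bw(f)\in\Pi_2$.
\item Every $x\in\Pi_2\cap[0,\pi]$ is the actual bandwidth of some
$f\in\CEs_\pi$.
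\end{enumerate}
Consequently, $\bw[\CEs_\pi]=\Pi_2\cap[0,\pi]$.
\end{theorem}
\begin{proof}\mbox{}
\begin{enumerate}
\item Let $(a_n)$ be the coefficients of $f$. Absolute values and $n$-th roots
are computable, uniformly in $n$, so for each $n\ge1$ we can compute a
rational number $b_n$ within $1/n$ of $|a_n|^{1/n}$. By Lemma~\ref{lem:type},
\begin{align*}
\bw(f)=\limsup_{n\to\infty}b_n=\inf_{i\in\N}\,\sup_{j\in\N}\,b_{i+j+1}\in\Pi_2 .
\end{align*}

\item Write $x=\inf_i s_i$ with $s_i=\sup_j r_{i,j}$, as in
\eqref{eq:infsup}. Fix a computable enumeration $q_0,q_1,\dots$ of $\Q$ and
set
\begin{align*}
A:=\{k\in\N: q_k<s_i\text{ for all }i\le k\}.
\end{align*}
This set is recursively enumerable: to confirm $k\in A$, search each of the
rows $i=0,\dots,k$ for an entry $r_{i,j}>q_k$. It is infinite, because it
contains every $k$ with $q_k<x$. Let $k_1,k_2,\dots$ be a computable
enumeration of $A$ without repetition.

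Let $\epsilon>0$. Each of the infinitely many rational numbers in
$(x-\epsilon,x)$ occurs among the $q_{k_n}$. On the other hand, choose $i$
with $s_i<x+\epsilon$. The $k_n$ are distinct, so all but finitely many of
them satisfy $k_n\ge i$, and hence $q_{k_n}<s_i<x+\epsilon$. Therefore
\begin{align*}
\limsup_{n\to\infty}q_{k_n}=x.
\end{align*}
Since $x\ge0$, the numbers $c_n:=\max\{q_{k_n},0\}$ also have limit superior
$x$. By Lemma~\ref{lem:type},
\begin{align*}
f(z):=\sum_{n=1}^\infty\frac{(c_nz)^n}{n!}
\end{align*}
belongs to $\Es_\pi$ and has $\bw(f)=x$. Its coefficients form a computable
sequence of rational numbers, so $f\in\CEs_\pi$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Like the construction in \cite{bbm}, this one is uniform. The enumeration of
$A$ can be carried out as follows: at stage $t=0,1,2,\dots$, output every
$k\le t$ that has not been output before and satisfies
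\begin{align*}
q_k<\min_{i\le k}\,\max_{j\le t}\,r_{i,j}.
\end{align*}
Thus one Turing machine turns any program for a double sequence $(r_{i,j})$
with value $x\in[0,\pi]$ in \eqref{eq:infsup} into a description of a signal
with actual bandwidth $x$. The endpoints $0$ and $\pi$ need no separate
treatment.

For example, let $r_{i,j}$ be $1$ if a given machine halts on input $i$ within
$j$ steps, and $0$ otherwise. Then $\bw(f)=1$ if the machine halts on all
inputs, and $\bw(f)=0$ otherwise. This recovers the reduction of the totality
problem that underlies \cite[Theorem~8]{bbm}.
\end{remark}

The answer to Question~1 now follows as in \cite{bbm}. For this deduction
only, we use the theorem of Zheng and Weihrauch \cite{zw} that their hierarchy
does not collapse, in the form $\Pi_2\not\subseteq\Sigma_2$.

\begin{corollary}
There is a signal $f\in\CEs_\pi$ such that no computable sequence of rational
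numbers converges to $\bw(f)$.
\end{corollary}
\begin{proof}
Both $\Pi_2$ and $\Sigma_2$ are invariant under integer translations, so there
is a number $x\in[0,1]$ in $\Pi_2\setminus\Sigma_2$. By
Theorem~\ref{thm:main}, $x=\bw(f)$ for some $f\in\CEs_\pi$. If a computable
sequence $(r_n)$ of rational numbers converged to $x$, we would have
$x=\sup_i\inf_j r_{i+j}\in\Sigma_2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the identity $\bw[\CEs_\pi]=\Pi_2\cap[0,\pi]$ of \cite{bbm},
together with the uniformity of the construction, from the formula for the
exponential type and one recursively enumerable set. The constructions in
\cite{bbs,lz} follow approximations until they settle. Here no row supremum
has to be located. The rational numbers below $x$ already force the limit
superior up to $x$, and each row bounds all but finitely many terms of the
sequence.

The negative results on bounds and semi-decidability for $\CEs_\pi$ share one
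cause: a non-empty semi-decidable set of signals contains signals of every
possible bandwidth. The results of \cite{bbm} on Bernstein spaces and on
descriptions by polynomial approximation are separate from these statements,
and we have not revisited them.

\end{document}
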